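\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thmagain}{Theorem}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{assn}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kcl}{\mathcal{K}}
\newcommand{\Lcl}{\mathcal{L}}
\newcommand{\Xcl}{\mathcal{X}}
\newcommand{\Ycl}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Neural Dual Variables\\ in Regularized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient ascent on the dual of regularized optimal transport when the dual variables are neural networks. The convergence theorem of Daniels, Maunu and Hand states that approximately linear networks reach an $\eps$-approximate global maximizer within $2\kappa R^2/(s\eps)$ steps. We give a short, self-contained proof which needs no smoothness estimate for the objective as a function of the weights. One textbook inequality, applied twice to the network outputs, shows that the reciprocal of the optimality gap grows by at least a fixed amount at every step. The proof attains the stated constant $2$, where the original argument yields $4$, and its requirement on the network Hessians does not involve the size of the dataset.
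\end{abstract}

\section{Introduction}

Regularized optimal transport compares two data distributions by finding a cheap coupling between them. On large datasets, a practical way to find this coupling is to represent the two dual variables by neural networks and train them by gradient ascent \cite{seguy}. The dual objective is concave in the outputs of the networks, but in general not in their weights, so convergence to a global maximizer requires an argument.

In \cite{dmh}, Daniels, Maunu and Hand build a score-based sampler on this method, and their main theoretical result (Theorem 4.2 there) is an $O(1/\eps)$ bound on the training time. Most of their proof goes into showing that the objective is smooth in the weights. That step combines a Lipschitz estimate for the networks, a Taylor expansion, and a uniform bound on the dual gradient over all feasible weights. They then apply the descent lemma and solve a quadratic recursion for the optimality gap $\Delta_t$. We know of no other proof of the theorem.

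We measure the progress of a step with the dual gradient at the \emph{new} iterate. A cross term then cancels, the nonlinearity of the networks is absorbed within the same step, and we arrive directly at
\begin{equation}\label{eq:goal}
\Delta_t-\Delta_{t+1}\;\ge\;\frac{s}{2\kappa R^2}\,\Delta_t\Delta_{t+1}.
\end{equation}
Dividing by $\Delta_t\Delta_{t+1}$ and summing proves the theorem. This route has three advantages.
\begin{enumerate}
\item It has fewer parts. The smoothness lemma in the weights, the Lipschitz estimate, the uniform gradient bound and the descent lemma in the weights all disappear. The only auxiliary fact is Proposition \ref{prop:coco}, which we prove in three lines.
\item It gives the constant stated in \cite{dmh}. The descent lemma misses that constant by a factor of two (Section \ref{sec:theory}).
\item It makes the hypothesis explicit. The large constant $C_h$ in the Hessian condition, which \cite{dmh} allows to depend on the radius $R$, the dataset size and the regularization, can be taken equal to $R$.
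\end{enumerate}

\section{Background and Related Work}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $|\cdot|_1$, $|\cdot|_\infty$ are the $l_1$ and $l_\infty$ norms. Thus $|v|_\infty\le\|v\|\le|v|_1$.

\subsection{Regularized Optimal Transport}

\begin{dfn}[Empirical Regularized OT]
Let $\sigma,\tau$ be positive probability vectors on finite sets $\Xcl,\Ycl$. Fix a cost $c:\Xcl\times\Ycl\to\R$, a number $\lambda>0$, and a continuous convex $f:[0,\infty)\to\R$ with $f(1)=0$. For $\pi\in[0,\infty)^{\Xcl\times\Ycl}$, $\varphi\in\R^{\Xcl}$ and $\psi\in\R^{\Ycl}$, the primal objective, Lagrangian and dual objective are
\begin{align*}
K_\lambda(\pi)&=\ip{c}{\pi}+\lambda\,\E_{\sigma\times\tau}\Big[f\Big(\frac{\pi(x,y)}{\sigma(x)\tau(y)}\Big)\Big],\\
\Lcl(\varphi,\psi,\pi)&=K_\lambda(\pi)+\ip{\varphi}{\sigma-\pi_X}+\ip{\psi}{\tau-\pi_Y},\\
J_\lambda(\varphi,\psi)&=\inf_{\pi\ge0}\Lcl(\varphi,\psi,\pi),
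\end{align*}
where $\pi_X,\pi_Y$ are the marginals of $\pi$. An optimal coupling $\pi^*$ minimizes $K_\lambda$ subject to $\pi_X=\sigma$ and $\pi_Y=\tau$.
\end{dfn}

We abbreviate $J=J_\lambda$ and $S=(\varphi,\psi)\in\R^n$, where $n=|\Xcl|+|\Ycl|$. As an infimum of affine functions, $J$ is concave. The positive coupling $\sigma\times\tau$ satisfies Slater's condition, so $J$ has a maximizer $S^*$ and $J(S^*)=K_\lambda(\pi^*)$.

\subsection{Smooth Concave Optimization and Wide Networks}

A differentiable concave function $J$ on $\R^n$ is \emph{$\frac1s$-strongly smooth in $l_\infty$ norm} if
\[
J(v+h)\ge J(v)+\ip{\nabla J(v)}{h}-\tfrac1{2s}|h|_\infty^2\qquad\text{for all }v,h\in\R^n.
\]
The following consequence is classical \cite[Theorem 2.1.5]{nesterov}.

\begin{prop}[Cocoercivity]\label{prop:coco}
If $J$ is concave and $\frac1s$-strongly smooth in $l_\infty$ norm, then for all $u,v\in\R^n$,
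\begin{equation}\label{eq:coco}
J(u)-J(v)\;\ge\;\ip{\nabla J(u)}{u-v}+\tfrac s2\,|\nabla J(u)-\nabla J(v)|_1^2.
\end{equation}
\end{prop}

Three ideas in our proof come from earlier work. Summing the reciprocals of the gaps is the textbook analysis of the gradient method \cite[Section 2.1.5]{nesterov}. Using cocoercivity to bound the progress of a step by the gradients at both of its ends appears, for convex objectives without a network, in the work of Teboulle and Vaisbourd \cite{tv}. The Taylor expansion of a fixed linear combination of network outputs is already used in \cite{dmh}. What we add is the observation that the two-ended estimate survives a nonlinear parametrization: its Taylor error is paid for by the quadratic term in a second use of \eqref{eq:coco}.

Other convergence results for composite objectives rest on different hypotheses. Song et al.\ \cite{song} and Terj\'ek and Gonz\'alez-S\'anchez \cite{terjek} obtain linear rates when the outer loss satisfies a Polyak--\L{}ojasiewicz inequality. Fatkhullin, He and Hu \cite{fhh} treat convex losses composed with an invertible map. Neither property is assumed here.

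\section{Gradient Ascent on Neural Dual Variables}

Let $\varphi_\theta,\psi_\theta$ be networks that depend continuously on weights $\theta\in\R^p$. We collect their values on the data in a vector $S_\theta\in\R^n$. Let $A_\theta\in\R^{n\times p}$ be its Jacobian, so that $\Kcl_\theta=A_\theta A_\theta^\top$ is the neural tangent kernel \cite{jacot}. Gradient ascent with learning rate $\eta$, that is, gradient descent on $-J(S_\theta)$, produces the iterates and gaps
\[
\theta_{t+1}=\theta_t+\eta\,A_{\theta_t}^\top\nabla J(S_{\theta_t}),\qquad \Delta_t=J(S^*)-J(S_{\theta_t}).
\]
The iterate $\theta_t$ is an \emph{$\eps$-approximate global maximizer} if $\Delta_t\le\eps$.

In \cite{dmh} the data are indexed by the $N=|\Xcl||\Ycl|$ pairs $(x,y)$. We list each network value once, because a repeated value would make the kernel singular. The proof is indifferent to this choice: it applies to any smooth concave $J$ with a maximizer, in any dimension.

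\section{Theoretical Analysis}\label{sec:theory}

We use Assumption 4.1 of \cite{dmh} in the form in which it enters the proof given there. It is imposed on the pair $S_\theta$, and the feasible set $\Theta$ contains the path of gradient ascent, meaning the segments $[\theta_t,\theta_{t+1}]$.

\begin{assn}[Approximate Linearity]\label{assn}
There are constants $R>0$, $\rho_M\ge\rho_m>0$ and $C_h>0$ such that, at every $\theta\in\Theta$, the map $S_\theta$ is twice differentiable and
\begin{enumerate}
\item $\|\theta\|\le R$ and $\|S_\theta-S^*\|\le R$;
\item the eigenvalues of $\Kcl_\theta$ lie in $[\rho_m,\rho_M]$;
\item each coordinate of $S_\theta$ has a Hessian of spectral norm at most $\rho_M/C_h$.
\end{enumerate}
\end{assn}

\begin{thm}[Optimizing Neural Nets; {\cite[Theorem 4.2]{dmh}}]\label{thm:main}
Let $J$ be $\frac1s$-strongly smooth in $l_\infty$ norm, and let Assumption \ref{assn} hold with $C_h\ge R$. For every learning rate $0<\eta\le s/(2\rho_M)$ and every $T\ge0$,
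\[
\Delta_T\le\frac{R^2}{\eta\rho_m\,(T+1)}.
\]
In particular, at $\eta=s/(2\rho_M)$ gradient ascent reaches an $\eps$-approximate global maximizer in at most $(2\kappa R^2/s)\,\eps^{-1}$ iterations, where $\kappa=\rho_M/\rho_m$.
\end{thm}

The statement and the proof in \cite{dmh} differ in two places, and in both we follow the proof. First, their assumption asks for some large $R$ that bounds the weights, and their Lemma B.2 also uses $\|S_{\theta_t}-S^*\|<R$. A continuous map is bounded on a ball, so this can always be arranged by enlarging $R$ before $C_h$ is chosen. We have written it into item 1, and we never use the bound on the weights. Second, their statement prints the learning rate as $\lambda/(2\rho_M)$, while Lemma B.2 uses $s/(2\rho_M)$. The two agree when $s=\lambda$. Both readings are needed for the iteration count to be true.

\begin{prop}\label{prop:readings}
Even for linear networks, the count $(2\kappa R^2/s)\,\eps^{-1}$ can fail if $R$ bounds only the weights. It can also fail under Assumption \ref{assn} if the learning rate is $\lambda/(2\rho_M)$ with $\lambda\ne s$.
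\end{prop}

The constant in Theorem \ref{thm:main} deserves a comment. Lemma B.1 of \cite{dmh} gives the smoothness constant $L=2\rho_M/s$ in the weights. At $\eta=1/L$, the descent lemma guarantees progress $\frac{s}{4\rho_M}\|\nabla_\theta J\|^2$, which is half of what Lemma B.2 uses. That argument therefore yields $4\kappa R^2/(s\eps)$ iterations. In our proof the gradient at the new iterate supplies the other half.

For completeness we record the stability bound that converts a small gap into a good coupling. It does not involve the networks, and its proof is the standard one.

\begin{thm}[Stability; {\cite[Theorem 4.3, first inequality]{dmh}}]\label{thm:stab}
Let $K_\lambda$ be $\mu$-strongly convex in $l_1$ norm on $\{\pi\ge0\}$. If $J(S^*)-J(\hat S)\le\eps$, then the pseudo-plan $\hat\pi$ that minimizes $\Lcl(\hat S,\cdot)$ satisfies $|\hat\pi-\pi^*|_1\le\sqrt{2\eps/\mu}$.
\end{thm}

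All proofs are in Section \ref{sec:proofs} of the Appendix.

\section{Discussion and Future Work}

Our proof uses the kernel bounds only at the iterates. It restricts the learning rate only through $\eta\rho_M\le s$ and $\eta\rho_M/C_h\le s/(2R)$. When $C_h\ge2R$, it therefore allows $\eta=s/\rho_M$, which halves the iteration count. For comparison, \cite{dmh} takes $C_h\ge\lambda\sqrt N\sup_\Theta\|\nabla J(S_\theta)\|$. With $\lambda=s$ and the bound $\|\nabla J(S_\theta)\|\le R/s$ that smoothness provides, this choice is $\sqrt N R$, against $R$ here.

Two limitations are shared with the original theorem. First, Assumption \ref{assn} is a hypothesis about the training path, and we do not derive it for any architecture; see \cite{lzb} for Hessian bounds for wide networks. Second, smoothness of $J$ is assumed on all of $\R^n$. This holds for strongly convex $f$, such as the $\chi^2$ regularizer, but the exponential dual of entropic transport is smooth only locally. It would be useful to have an equally short argument for that case, and for minibatch gradients.

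\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Convergence of Gradient Ascent}

This subsection is the entire proof of the main theorem.

\begin{proof}[Proof of Proposition \ref{prop:coco}]
For any $h$, smoothness at $v$ and concavity at $u$ give
\[
J(v)+\ip{\nabla J(v)}{h}-\tfrac1{2s}|h|_\infty^2\;\le\;J(v+h)\;\le\;J(u)+\ip{\nabla J(u)}{v+h-u}.
\]
Take $h=s|z|_1\operatorname{sign}(z)$ with $z=\nabla J(v)-\nabla J(u)$, so that $\ip zh-\frac1{2s}|h|_\infty^2=\frac s2|z|_1^2$.
\end{proof}

\begin{thmagain}[\ref{thm:main}, restated]
If $J$ is $\frac1s$-strongly smooth in $l_\infty$ norm, Assumption \ref{assn} holds with $C_h\ge R$, and $0<\eta\le s/(2\rho_M)$, then $\Delta_T\le R^2/(\eta\rho_m(T+1))$. At $\eta=s/(2\rho_M)$, at most $2\kappa R^2/(s\eps)$ iterations give a gap of at most $\eps$.
\end{thmagain}

\begin{proof}
Fix a step $t$. Write $S$, $g=\nabla J(S)$ and $\Delta$ for the outputs, dual gradient and gap before the step, and $S',g',\Delta'$ for those after it. Set
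\[
a=A_{\theta_t}^\top g,\qquad b=A_{\theta_t}^\top g',\qquad \delta=\frac{s|g'|_1}{2R},
\]
so that $\theta_{t+1}-\theta_t=\eta a$. Both $a$ and $b$ use the same Jacobian.

\emph{The gap.} Since $\nabla J(S^*)=0$, inequality \eqref{eq:coco} at $(u,v)=(S',S^*)$ gives $\Delta'\le R\|g'\|-\delta R|g'|_1$. Using this at $S'$ and plain concavity at $S$,
\begin{equation}\label{eq:gap}
\Delta'\le(1-\delta)R\|g'\|,\qquad \Delta\le R\|g\|.
\end{equation}
In particular $\delta\le1$, because $\Delta'\ge0$, and $\delta=0$ if $g'=0$.

\emph{The progress.} The scalar function $\theta\mapsto\ip{g'}{S_\theta}$ has gradient $b$ at $\theta_t$. Along the step, its Hessian has norm at most $|g'|_1\rho_M/R\le\delta/\eta$. Taylor's theorem gives $\ip{g'}{S'-S}\ge\eta\ip ab-\frac{\eta\delta}2\|a\|^2$. The upper kernel bound gives $\eta\|a-b\|^2\le\eta\rho_M\|g-g'\|^2\le s|g-g'|_1^2$. Insert both into \eqref{eq:coco} at $(u,v)=(S',S)$:
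\begin{align*}
\Delta-\Delta'
&\ge\tfrac\eta2\big(2\ip ab-\delta\|a\|^2+\|a-b\|^2\big)
=\tfrac\eta2\big((1-\delta)\|a\|^2+\|b\|^2\big)\\
&\ge\eta(1-\delta)\|a\|\|b\|
\;\ge\;\eta\rho_m(1-\delta)\|g\|\|g'\|
\;\ge\;\frac{\eta\rho_m}{R^2}\,\Delta\Delta'.
\end{align*}
The second line uses, in order, AM--GM with $0\le\delta\le1$, the lower kernel bound, and \eqref{eq:gap}. At $\eta=s/(2\rho_M)$ this is \eqref{eq:goal}.

\emph{The sum.} The gaps are thus nonincreasing, and we may assume $\Delta_T>0$. Then each of the first $T$ steps increases $1/\Delta_t$ by at least $\eta\rho_m/R^2$. Also $1/\Delta_0\ge2s/R^2\ge\eta\rho_m/R^2$, by smoothness at $S^*$. Hence $1/\Delta_T\ge(T+1)\eta\rho_m/R^2$. For the iteration count, take $T=\lfloor2\kappa R^2/(s\eps)\rfloor$.
\end{proof}

\subsection{The Radius and the Learning Rate}

\begin{proof}[Proof of Proposition \ref{prop:readings}]
Let $\Xcl$ and $\Ycl$ be single points, $c=0$, $0<\lambda\le1$ and $f(v)=\frac2\lambda(v-1)^2$. With $w=\varphi+\psi$, the dual objective is $J=-w^2/8$ for $w\ge-4$ and $J=w+2$ otherwise. Its derivative in $w$ is $\frac14$-Lipschitz, and changing $S$ by $h$ changes $w$ by at most $2|h|_\infty$. So we may take $s=1$ and $S^*=0$.

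Let $S_\theta=\gamma\theta$ on $\R^2$ with $\gamma>0$, and take $\rho_m=\gamma^2$ and $\rho_M=2\gamma^2$. The Hessians vanish, so items 2 and 3 of Assumption \ref{assn} hold for every $C_h$. For any $R>0$, start at $\theta_0=(R/2,R/2)$ with $\eta=\lambda/(2\rho_M)$. Then
\[
\theta_t=(1-\lambda/8)^t\,\theta_0,\qquad \Delta_t=\tfrac18\gamma^2R^2(1-\lambda/8)^{2t},
\]
and the path lies in the segment $\Theta=[0,\theta_0]$, on which $\|\theta\|<R$. For $\eps=R^2/16$ the count in question is $64$. If $\lambda=s=1$ and $\gamma$ is large, then $\Delta_{64}>\eps$, which proves the first claim. If $\gamma=1$, all of Assumption \ref{assn} holds, and $\Delta_{64}\to2\eps$ as $\lambda\to0$, which proves the second.
\end{proof}

\subsection{Stability of the Pseudo-Plan}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
The function $\Lcl(\hat S,\cdot)$ differs from $K_\lambda$ by an affine term, so it is $\mu$-strongly convex. At its minimizer $\hat\pi$ it equals $J(\hat S)$. At the feasible point $\pi^*$ it equals $K_\lambda(\pi^*)=J(S^*)$. Hence $\frac\mu2|\pi^*-\hat\pi|_1^2\le J(S^*)-J(\hat S)\le\eps$.
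\end{proof}

\end{document}
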